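\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eq}{\triangleq}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\z}{{\textbf{\textit{z}}}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
\textbf{\LARGE Polynomial Threshold Decoding\\[1mm] for Disjunctive Group Testing}

\begin{center}
\parbox{11.8cm}{\footnotesize
\textbf{Abstract.}
A circuit with $t$ elements is called $s$-active if at most $s$ of them are defective.
This property is to be checked by $N$ non-adaptive disjunctive group tests, where
defective sets of equal size are equiprobable. The threshold decision rule and the
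conventional disjunctive rule both take the sign of a polynomial in the responses,
of degree one in the first case. We find the trade-off between this degree and the
number of tests. For a fixed degree $d$, a fixed error probability $0<\e<1/2$,
$t\ge s^2$ and $s\to\infty$, the minimal number of tests is $s^{1+1/d+o(1)}$.
The lower bound holds for all codes and all real coefficients. The upper bound is attained
by a rule of decoding complexity $O(N)$. Thus every weighted threshold rule needs
$s^{2-o(1)}$ tests, while $O(s^{3/2})$ tests suffice for a quadratic rule.
If the alternative is that at least $s+s^{\theta}$ elements are defective, with a fixed
$\theta\in[0,1/2)$, the exponent becomes $1+(1-2\theta)/d$. We also construct rules of
degree $d$ with error exponent at least $s^{-1-1/d-o(1)}$ at every code rate, and with
zero-error rate at least $s^{-2-1/d-o(1)}$.
}
\end{center}

\section{Statement of Problem}

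Let $N$, $t$, $s$, $c$ and $d$ be positive integers with $s+c\le t$. We write $\eq$ for a
defining equality, $[N]\eq\{1,\dots,N\}$, $S+j\eq S\cup\{j\}$ and $S-j\eq S\setminus\{j\}$.
A \textit{code of length $N$ and size $t$} is a binary $(N\times t)$-matrix $X=\|x_i(j)\|$.
Its columns $\x(j)$, $j\in[t]$, are the \textit{codewords}. Its rows describe the tests:
test $i$ contains element $j$ if $x_i(j)=1$. A set $S\subseteq[t]$ of defective elements
produces the \textit{response vector}
$$
\x(S)\eq\bigvee_{j\in S}\x(j)\in\{0,1\}^N,
$$
where $\vee$ is the coordinatewise Boolean sum and $\x(\emptyset)$ is the zero vector.

\subsection{Polynomial Decision Rules}

We test $\{H_0:|S|\le s\}$ against $\{H_1:|S|\ge s+c\}$. The main case is $c=1$, which is
the problem of checking the $s$-activity of a circuit, studied by D'yachkov, Vorobyev,
Polyanskii and Shchukin~\cite{d16}.

\begin{definition}
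Let $P(\z)$, $\z=(z_1,\dots,z_N)$, be a real polynomial of degree at most~$d$. The rule
\begin{equation}\label{rule}
\begin{cases}
\text{accept } H_0 & \text{if } P(\x(S))\le 0,\\
\text{accept } H_1 & \text{if } P(\x(S))>0
\end{cases}
\end{equation}
is called a \textit{decision rule of degree $d$}. The coefficients of $P$ are unrestricted
and may depend on~$X$.
\end{definition}

Both rules compared in~\cite{d16} have this form. The \textit{threshold rule} corresponds
to $P=\sum_i z_i-T$ and has degree~$1$. The \textit{disjunctive rule} counts the codewords
covered by the response vector. It corresponds to
$$
P=\sum_{j\in[t]}\ \prod_{i:\,x_i(j)=1}z_i-s,
$$
whose degree is the largest weight of a codeword. The threshold rule was introduced because
its decoding is as simple as possible. We ask how many tests this simplicity costs, and how
fast the cost falls as the degree grows.

\subsection{Hypothesis Test}

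Let $\pi_k$ be the fraction of $k$-subsets $S\subseteq[t]$ for which~\eqref{rule}
accepts~$H_1$. The \textit{error probability} is
$$
\e(X,P)\eq\max\Big\{\max_{k\le s}\pi_k,\ \max_{k\ge s+c}(1-\pi_k)\Big\}.
$$
It is the largest conditional error probability over all distributions of $S$ under which
sets of equal size are equiprobable.

\begin{definition}
Denote by $N_d(s,c,t,\e)$ the least length of a code $X$ of size $t$ such that
$\e(X,P)\le\e$ for some $P$ of degree at most~$d$. For $c=1$, the \textit{error exponent}
at rate $R>0$ and the \textit{zero-error rate} are
$$
E_d(s,R)\eq\varlimsup_{N\to\infty}\frac{-\log_2\min_{X,P}\e(X,P)}{N},\qquad
R_d(s)\eq\varlimsup_{t\to\infty}\frac{\log_2t}{N_d(s,1,t,0)},
$$
where the minimum is over codes of length $N$ and size $\lfloor2^{RN}\rfloor$ and
polynomials of degree at most~$d$.
\end{definition}

The following bounds are known for $c=1$.

\begin{theorem}[\cite{d16,d16b,d17}]\label{thKnown}
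\textnormal{\textbf{1.}} As $s\to\infty$, the threshold rule gives, for every $R>0$,
$$
E_1(s,R)\ge\frac{\log_2e}{4s^2}(1+o(1)),\qquad R_1(s)\ge\frac{\log_2e}{4s^3}(1+o(1)).
$$
\textnormal{\textbf{2.}} For any code and any decision rule, the error probability is at
least $(t\,2^{-N/s}-s)/(2(t-s))$.
\end{theorem}

For a fixed error probability and large $t$, the results of~\cite{d17} place the number of
tests between $\Omega(s)$ and $O(s^2)$. The converse there does not use the form of the rule.
The disjunctive rule has error exponent zero at rates $R\ge1/s$, see~\cite{d15}.

Estimation of $|S|$ within a constant factor, by an unrestricted decoder, was studied
in~\cite{dam10,bsh23}. Low-degree polynomials were applied to group testing in~\cite{coja22},
for the problem of distinguishing a group testing instance from noise. The low-degree lower
bounds there concern two particular random designs and separation by means and variances.
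Here the code is arbitrary and only the sign of $P$ is used, so the moments of $P$
are not under our control.

\section{Bounds on the Number of Tests}

In this section we formulate the results. The first one determines the power of $s$ for
every fixed degree.

\begin{theorem}\label{thMain}
Fix $d\ge1$ and $0<\e<1/2$. Let $s\to\infty$ and $t\ge s^2$.

\noindent\textnormal{\textbf{1.}} There is a constant $C=C(d,\e)$ such that, uniformly in $t$,
$$
s^{1+1/d-o(1)}\le N_d(s,1,t,\e)\le C\,s^{1+1/d}.
$$
The upper bound is attained by a rule which takes $O(N)$ arithmetic operations.

\noindent\textnormal{\textbf{2.}} If $N\le s^{1+\beta/d}$ for a fixed $\beta<1$, then
$\pi_{s+1}-\pi_s\to0$ uniformly over all codes of length $N$ and all rules of degree~$d$.
\end{theorem}

For $d=1$ this shows that the power $s^2$ of the threshold rule cannot be lowered by any
choice of the code, even if the tests receive arbitrary positive or negative weights.
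Degree $2$ lowers it to $s^{3/2}$, by a simple rule. Split the elements at random into $s$
blocks, and partition each block twice, independently, into $O(\sqrt s)$ tests. If $p_1$ and
$p_2$ are the numbers of positive responses in the two partitions of a block, then
\begin{equation}\label{quad}
\frac{p_1+p_2}{2}+\frac{(p_1-p_2)^2}{2}
\end{equation}
estimates the number of defectives in that block. The sum of these estimates is compared
with a threshold, and one additional test detects very large defective sets.

The trade-off can also be found when there is a gap between the hypotheses.

\begin{theorem}\label{thGap}
Fix $d\ge1$, $0<\e<1/2$ and $0\le\theta<1/2$, and put $c=\lceil s^\theta\rceil$. There is a
constant $C$ such that, as $s\to\infty$ and uniformly in $t\ge s^2$,
$$
s^{1+(1-2\theta)/d-o(1)}\le N_d(s,c,t,\e)\le C\,s^{1+(1-2\theta)/d}.
$$
\end{theorem}

The exponents for all degrees meet as the gap approaches $\sqrt s$.

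A majority vote over repetitions does not preserve the degree. Small error probabilities
therefore need a separate construction.

\begin{theorem}\label{thExp}
Fix $d\ge1$ and $\gamma>0$. There is a constant $C=C(d,\gamma)$ such that, for all
sufficiently large $s$, all $t>s$ and all $0\le\e\le1/2$,
$$
N_d(s,1,t,\e)\le C\,s^{1+1/d+\gamma}\min\{\ln(1/\e),\ s\ln t\}.
$$
In particular, as $s\to\infty$, for every $R>0$,
$$
E_d(s,R)\ge s^{-1-1/d-o(1)},\qquad R_d(s)\ge s^{-2-1/d-o(1)}.
$$
\end{theorem}

For each $d\ge2$ these bounds exceed those of Theorem~\ref{thKnown} by a power of~$s$.
Table~1 collects the powers.

\begin{table}[ht]
\caption{Powers of $s$ for $c=1$, up to $o(1)$}
\begin{center}
\begin{tabular}{|l|cccc|}
\hline
$d$ & $1$ & $2$ & $3$ & $4$\\
\hline
$N_d$ for fixed $\e$ and $t\ge s^2$ (exact) & $2$ & $3/2$ & $4/3$ & $5/4$\\
\hline
$E_d(s,R)$ (lower bound) & $-2$ & $-3/2$ & $-4/3$ & $-5/4$\\
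\hline
$R_d(s)$ (lower bound) & $-3$ & $-5/2$ & $-7/3$ & $-9/4$\\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{remark}
We do not prove a converse to Theorem~\ref{thExp} in the regime where $s$ is fixed and
$N\to\infty$. We also leave open whether the term $o(1)$ can be removed from
Theorems~\ref{thMain} and~\ref{thGap}.
\end{remark}

The proofs use the Efron--Stein and bounded differences inequalities~\cite{blm}, and the
Paley--Zygmund inequality $\Pr\{Z\ge\E Z/2\}\ge(\E Z)^2/(4\,\E Z^2)$ for $Z\ge0$.
Statement~1 of Theorem~\ref{thMain} is the case $\theta=0$ of Theorem~\ref{thGap}, so the
two are proved together. Throughout, $s$ is sufficiently large in terms of the fixed parameters.

\section{Upper Bounds in Theorems~\ref{thMain} and~\ref{thGap}}

Let $\omega$ be a primitive $d$-th root of unity, and let $[y^d]$ denote the coefficient of
$y^d$ in a power series. Put
$$
\Phi(p_1,\dots,p_d)\eq\operatorname{Re}\,[y^d]\prod_{i=1}^d(1-\omega^iy)^{-p_i}.
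$$
By the binomial series, $\Phi$ is a real polynomial of degree at most~$d$. For $d=2$ it
is~\eqref{quad}. It recovers a number exactly from $d$ undercounts whose total deficit is
less than~$d$.

\begin{lemma}\label{lemPhi}
If $\nu_1,\dots,\nu_d$ are nonnegative integers with sum $\nu$, then for every $\kappa$
$$
|\Phi(\kappa-\nu_1,\dots,\kappa-\nu_d)-\kappa|\le\binom{\nu}{d}.
$$
\end{lemma}

\begin{proof}
Since $\prod_i(1-\omega^iy)=1-y^d$, the product in the definition of $\Phi$ equals
$(1-y^d)^{-\kappa}\prod_i(1-\omega^iy)^{\nu_i}$. Its coefficient of $y^d$ is $\kappa$ plus a
sum of $\binom\nu d$ numbers of modulus one.
\end{proof}

\textbf{The code.} Each element chooses a block from $[s]$ and $d$ labels from $[q]$, all
uniformly and independently. For every block, every $i\in[d]$ and every $l\in[q]$, we test
the elements of that block whose $i$-th label is~$l$. This gives $dsq$ tests. In a given
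block, let $p_i$ be the number of positive responses among the $q$ tests with index~$i$.
Let $\hat k(S)$ be the sum of $\Phi(p_1,\dots,p_d)$ over the blocks. It is a polynomial of
degree at most $d$ in the responses.

Order $[t]$ uniformly at random, let $S_k$ consist of the first $k$ elements, and put
$$
Y_k\eq\hat k(S_k)-k,\qquad L\eq\lceil4\e^{-1}\ln(1/\e)\rceil .
$$
For $1\le k\le Ls$, consider the block of the $k$-th element. The number $\kappa$ of
elements of $S_k$ in it is distributed as $1+\mathrm{Bin}(k-1,1/s)$, so each moment of
$\kappa$ is bounded in terms of~$L$. Let $\nu=\sum_i(\kappa-p_i)$ be the number of repeated
labels in this block. It does not increase when the $k$-th element is removed. Hence
Lemma~\ref{lemPhi} gives
$$
|Y_k-Y_{k-1}|\le2\binom\nu d\le2(d\kappa)^d\,\mathbf 1\{\nu\ge d\}.
$$
Reveal the $d\kappa$ labels one at a time. Each repeats an earlier label of the same index
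with conditional probability at most $\kappa/q$. So
$\Pr\{\nu\ge d\mid\kappa\}\le(d\kappa^2/q)^d$, and for some $C_1=C_1(d,\e)\ge1$
\begin{equation}\label{incr}
\E|Y_k-Y_{k-1}|\le C_1q^{-d},\qquad \E(Y_k-Y_{k-1})^2\le C_1q^{-d}.
\end{equation}

\textbf{The error probability.} The variable $Y_s$ is a symmetric function of $s$
independent codewords. By~\eqref{incr} and the Efron--Stein inequality,
$\Var Y_s\le C_1sq^{-d}$. Take
$$
q\eq\left\lceil\big(256\,C_1s/(\e c^2)\big)^{1/d}\right\rceil .
$$
Then $\Pr\{|Y_s-\E Y_s|>c/8\}\le\e/4$.

For each power of two $h\le2Ls$, sum $|Y_k-Y_{k-1}|$ over all $k\in[Ls]$ with $|k-s|\le h$.
By~\eqref{incr}, this sum exceeds $h/16$ with probability at most $48C_1q^{-d}$. Since
$\theta<1/2$, the union of these events has probability $O(q^{-d}\ln s)=o(1)$. Outside
this union, $|Y_k-Y_s|\le|k-s|/8$ for all $k\le Ls$. So with probability at least $1-\e/2$,
\begin{equation}\label{chain}
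|\hat k(S_k)-k-\E Y_s|\le\frac{c+|k-s|}{8}\qquad\text{for all }0\le k\le Ls.
\end{equation}
Fix a code for which~\eqref{chain} has probability at least $1-\e/2$ over the ordering, and
put $T\eq s+\E Y_s+c/2$, with the same constant $\E Y_s$. Then~\eqref{chain} implies
$\hat k(S_k)<T$ for $k\le s$, and $\hat k(S_k)>T$ for $s+c\le k\le Ls$.

Finally, add one test containing $\lfloor\e t/(2s)\rfloor\ge\e t/(4s)$ elements, with
response~$z_0$. Take $P\eq\hat k-T+Mz_0$, where $M$ is so large that $z_0=1$ forces $P>0$.
For $k\le s$ we have $\Pr\{z_0=1\}\le\e/2$. For $k>Ls$ we have
$\Pr\{z_0=0\}\le e^{-\e L/4}\le\e$. Therefore $\e(X,P)\le\e$. The length is
$dsq+1=O(s^{1+(1-2\theta)/d})$. To evaluate $P$, one computes the counts $p_i$ and $s$
values of~$\Phi$, which takes $O(N)$ operations.\qed

\section{Lower Bounds in Theorems~\ref{thMain} and~\ref{thGap}}

Subtracting a small positive constant from $P$ does not change the rule~\eqref{rule}. We may
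therefore assume that $P$ has no zeros on $\{0,1\}^N$. Put
$$
f(S)\eq P(\x(S)),\qquad \varphi(a)\eq\min\{1,(a-1)^2\}.
$$
In this section $d$ is fixed, $t\ge s^2$, $N\le s^2$ and $s/2\le k\le2s$. All limits are taken
as $s\to\infty$ and are uniform in $t$, $k$, $X$ and~$P$. The lower bounds follow from the next
statement, which says that one more defective hardly changes the value of~$f$.

\begin{proposition}\label{prop}
Fix $0<\beta<\alpha<1$ and let $N\le s^{1+\beta/d}$. Then a uniformly random $k$-set $S$
satisfies, with probability $1-o(1)$,
\begin{equation}\label{insens}
\frac1{t-k}\sum_{j\notin S}\varphi\left(\frac{f(S+j)}{f(S)}\right)\le s^{\alpha-1}.
\end{equation}
\end{proposition}

The proof has two parts. First we show that $f(S+j)$ is nearly the same for most $j\notin S$.
For $j\in S$ it equals $f(S)$. If these two values were far apart, the set $S$ would stand out
in the vector $(f(S+j))_j$, which is a polynomial function of $N$ responses. A dimension count
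then shows that this can happen for few sets~$S$.

\subsection{Polynomials on the Cube}

Let $\sigma$ be uniform on $\{-1,1\}^m$, and let $\sigma^i$ be $\sigma$ with the $i$-th sign
reversed. A polynomial $F$ of degree at most $r$ satisfies
\begin{gather}
4\Var F\le\sum_{i}\E\big(F(\sigma^i)-F(\sigma)\big)^2\le4r\Var F,\label{poin}\\
\E F^4\le9^r(\E F^2)^2.\label{bon}
\end{gather}
Here~\eqref{poin} follows from the Fourier expansion and~\eqref{bon} is Bonami's lemma;
see~\cite[Chapters 2 and 9]{od}.

The next lemma rests on the known fact that a random restriction usually makes a
low-degree polynomial concentrated. Strong forms of this fact are due to Kabanets, Kane and
Lu~\cite{kkl}, and a similar iteration of restrictions appears in~\cite{dstw}. We prove the
qualitative form that we need.

\begin{lemma}\label{lemCube}
For every $r\ge1$ and $0<\delta<1$ there is $K=K(r,\delta)$ such that, for every $m$ and every
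polynomial $F$ of degree at most $r$ without zeros on $\{-1,1\}^m$,
$$
\Pr\Big\{\sum_{i=1}^m\varphi\big(F(\sigma^i)/F(\sigma)\big)\ge K\Big\}\le\delta .
$$
\end{lemma}

\begin{proof}
Write $\xi_i$ for the $i$-th summand. Put $p=9^{-r}/8$, $\eta=\delta/(80r)$ and
$\rho=p\eta/(29r)$. Let $A_0=[m]$. Form $A_j$ by keeping each element of $A_{j-1}$ with
probability $\rho$, independently of everything else. Let $\mathcal F_j$ be generated by
$A_0,\dots,A_j$ and the signs $\sigma_i$, $i\notin A_j$. Given $\mathcal F_j$, the signs in
$A_j$ are uniform, and $F(\sigma)$ is a polynomial $F_j$ of degree at most $r$ in them. Let $M_j$
and $V_j$ be its mean and variance. Call step $j\ge1$ \textit{successful} if $V_j\le\eta M_j^2$.

Condition on $\mathcal F_{j-1}$ and scale so that $\E F_{j-1}^2=1$. In terms of Fourier
coefficients,
$$
\E(F(\sigma)-M_j)^2=\E V_j=\sum_I\widehat F_{j-1}(I)^2\Pr\{I\cap A_j\ne\emptyset\}\le r\rho .
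$$
By~\eqref{bon} and the Paley--Zygmund inequality, $\Pr\{F(\sigma)^2\ge1/2\}\ge2p$. Hence,
with probability at least $2p-25r\rho-4r\rho/\eta\ge p$, we have simultaneously
$$
F(\sigma)^2\ge1/2,\qquad |F(\sigma)-M_j|\le1/5,\qquad V_j\le\eta/4.
$$
In this case $|M_j|>1/2$, and step $j$ is successful.

Choose $J$ with $(1-p)^J\le\delta/4$. Some step $j\le J$ is successful except with probability
$\delta/4$. Condition on $\mathcal F_j$ for the first such~$j$. By Chebyshev's inequality,
Markov's inequality and~\eqref{poin}, except with probability $4\eta+16r\eta\le\delta/4$,
$$
|F(\sigma)|\ge|M_j|/2\quad\text{and}\quad
\sum_{i\in A_j}\big(F(\sigma^i)-F(\sigma)\big)^2\le M_j^2/4 .
$$
As $A_J\subseteq A_j$, we obtain $\Pr\{\sum_{i\in A_J}\xi_i>1\}\le\delta/2$.

Put $K=8\rho^{-J}$ and fix $\sigma$ with $\sum_i\xi_i\ge K$. The random sum
$\sum_{i\in A_J}\xi_i$ has mean $\mu\ge8$ and variance at most $\mu$, so it exceeds $1$ with
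probability at least $1/2$. The lemma follows.
\end{proof}

\subsection{Replacing One Defective}

As a function of the elements, $f$ can have very high degree. The degree becomes bounded
once most of the defectives are fixed.

\begin{lemma}\label{lemDeg}
Let $\gamma>0$, and let $(B,W)$ be a uniformly random pair of disjoint subsets of $[t]$ of
given sizes, with $|W|\le s^{-\gamma}|B|$. With probability at least $1-1/s$, the function
$A\mapsto f(B\cup A)$, $A\subseteq W$, is a polynomial of degree at most
$d\lceil3/\gamma\rceil$ in the indicator vector of~$A$.
\end{lemma}

\begin{proof}
Put $h=\lceil3/\gamma\rceil$ and condition on $B\cup W$. A test containing at least $h$
elements of $B\cup W$ misses $B$ with probability at most $(|W|/|B\cup W|)^h\le s^{-3}$.
So with probability at least $1-1/s$, each of the $N\le s^2$ tests either meets $B$ or contains
fewer than $h$ elements of~$W$. Each response is then a function of fewer than $h$ indicators,
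hence a polynomial of degree less than~$h$.
\end{proof}

For a $k$-set $S$ and $y\notin S$, put
$$
\Gamma(S,y)\eq\frac1{t-k-1}\sum_{j\notin S+y}\varphi\left(\frac{f(S+j)}{f(S+y)}\right).
$$

\begin{lemma}\label{lemStab}
Fix $0<\gamma<1$. For a uniformly random pair $(S,y)$ as above,
$\Pr\{\Gamma(S,y)>s^{\gamma-1}\}\to0$.
\end{lemma}

\begin{proof}
Put $m=\lceil s^{1-\gamma/2}\rceil$. Draw distinct elements
$a_1,\dots,a_{k+1},b_1,\dots,b_m$ uniformly from $[t]$, and let $A=\{a_1,\dots,a_{k+1}\}$. Put
$$
\xi_i=\varphi\left(\frac{f(A-a_i+b_i)}{f(A)}\right),\qquad \Sigma=\sum_{i=1}^m\xi_i .
$$

First condition on $B=\{a_{m+1},\dots,a_{k+1}\}$ and on the unordered pairs $\{a_i,b_i\}$.
The orders within the pairs form a uniform point $\sigma\in\{-1,1\}^m$. Writing
$f(A)=F(\sigma)$, we have $\xi_i=\varphi(F(\sigma^i)/F(\sigma))$. Apply Lemma~\ref{lemDeg} with
$\gamma/3$ in place of $\gamma$ and with $W$ the union of the pairs. With probability $1-o(1)$,
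the degree of $F$ is bounded in terms of $d$ and~$\gamma$. Lemma~\ref{lemCube} now gives
\begin{equation}\label{sig}
\Pr\{\Sigma\ge s^{\gamma/4}/2\}\to0 .
\end{equation}

Next condition instead on $a_1,\dots,a_{k+1}$. Then $\E\xi_i=\Gamma_i\eq\Gamma(A-a_i,a_i)$.
For $i\ne j$, the pair $(b_i,b_j)$ takes each value with probability at most $2/(t-k-1)^2$, so
$\E\xi_i\xi_j\le2\Gamma_i\Gamma_j$. If $\mu\eq\sum_{i\le m}\Gamma_i\ge1$, it follows that
$\E\Sigma^2\le\mu+2\mu^2\le3\mu^2$, whence $\Pr\{\Sigma\ge\mu/2\}\ge1/12$.

Together with~\eqref{sig}, this shows that $\mu<s^{\gamma/4}$ with probability $1-o(1)$. In that
case at most $s^{1-3\gamma/4}=o(m)$ indices $i\le m$ satisfy $\Gamma_i>s^{\gamma-1}$. Each pair
$(A-a_i,a_i)$ is distributed as $(S,y)$, so averaging over $i$ proves the lemma.
\end{proof}

\subsection{A Dimension Bound}

Let $g_j$, $j\in\Omega$, be a finite family of polynomials of degree at most $d$ in $N$
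variables, and let $\ell$ be a positive integer. Call a $k$-set $S\subseteq\Omega$
\textit{exposed} if, for some $\z\in\mathbb R^N$ and $a\in\mathbb R$, the numbers $v_j=a\,g_j(\z)$
satisfy
$$
|v_j|\ge1\ \text{ for all } j\in S,\qquad \sum_{j\in\Omega\setminus S}\min\{1,v_j^2\}\le\ell .
$$
To count exposed sets we bound the dimension spanned by products of the $g_j$, as in the method
of Shoup and Smolensky~\cite{ss}; see also Raz~\cite{raz}. We need an approximate version in
which some of the $v_j$ may be arbitrarily large.

\begin{lemma}\label{lemDim}
With $D=d(k+\ell)$, the number of exposed $k$-sets is at most
$$
(\ell+1)\,(2e)^{k+\ell}\binom{N+D}{D}.
$$
\end{lemma}

\begin{proof}
Let $S$ be exposed and put $L=\{j:|v_j|\ge1\}$. Then $S\subseteq L$, and $h=|L|$ lies between $k$
and $k+\ell$. Consider the vector $V$ with coordinates $V_I=\prod_{j\in I}v_j$, indexed by the
$h$-subsets $I$ of~$\Omega$. It is $a^h$ times the value at $\z$ of a fixed vector-valued
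polynomial of degree at most~$D$. So $V$ lies in the span $\mathcal V_h$ of the coefficients of
that polynomial. This space does not depend on $S$, and $\dim\mathcal V_h\le\binom{N+D}D$.

We have $V_L\ne0$ and
$$
\frac{\|V\|^2}{V_L^2}\le\prod_{j\in L}(1+v_j^{-2})\prod_{j\notin L}(1+v_j^2)
\le\exp\sum_{j\in\Omega}\min\{1,v_j^2\}\le e^{k+\ell}.
$$
Hence the orthogonal projection onto $\mathcal V_h$ of the basis vector indexed by $L$ has
squared norm at least $e^{-k-\ell}$. Over all basis vectors, these squared norms add up to
$\dim\mathcal V_h$. So for each of the $\ell+1$ values of $h$, at most
$e^{k+\ell}\binom{N+D}D$ sets $L$ occur. Each of them has at most $2^{k+\ell}$ subsets.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Put $\gamma=(\alpha-\beta)/4$ and
$$
u=s^{(\beta+3\gamma-1)/2},\qquad n=\lceil s^{1+\beta+\gamma}\rceil,\qquad \ell=\lceil s/\ln s\rceil .
$$
Then $u\le1/2$ and $k<n<t$. Choose $y\notin S$ uniformly, and let $\mathcal B$ be the event
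$$
\Gamma(S,y)\le s^{\gamma-1}\quad\text{and}\quad\left|\frac{f(S)}{f(S+y)}-1\right|\ge u .
$$
We show that $\Pr\{\mathcal B\}\to0$.

Form $\Omega$ by adding to $S$ a uniform $(n-k)$-subset of $[t]\setminus(S+y)$. For $j\in\Omega$ put
$$
g_j(\z)=P(\z\vee\x(j))-P(\z\vee\x(y)),
$$
where $\z\vee\x(j)$ means that the variables in the support of $\x(j)$ are replaced by~$1$. These
polynomials have degree at most $d$, and the family is determined by $(y,\Omega)$. For
$\z=\x(S)$ and $a=1/(uf(S+y))$ we get
$$
v_j=\frac1u\left(\frac{f(S+j)}{f(S+y)}-1\right).
$$
Fix $(S,y)\in\mathcal B$. For $j\in S$ we have $S+j=S$, so $|v_j|\ge1$. Over the choice of $\Omega$,
$$
\E\sum_{j\in\Omega\setminus S}\min\{1,v_j^2\}\le\frac{n\,\Gamma(S,y)}{u^2}\le2s^{1-\gamma}\le\frac\ell2 .
$$
Thus $S$ is exposed with conditional probability at least $1/2$.

On the other hand, given $(y,\Omega)$, the set $S$ is uniform among
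$\binom nk\ge(s^{\beta+\gamma}/2)^k$ sets. Since $D\ge s/2$ and $s^\ell=e^{O(s)}$,
$$
\binom{N+D}D\le\big(e(1+N/D)\big)^D\le(3e\,s^{\beta/d})^{d(k+\ell)}=e^{O(s)}s^{\beta k}.
$$
Lemma~\ref{lemDim} gives $\Pr\{\mathcal B\}\le e^{O(s)}s^{-\gamma k}\to0$.

By Lemma~\ref{lemStab}, with probability $1-o(1)$ we therefore have both
$\Gamma(S,y)\le s^{\gamma-1}$ and $|b-1|<u$, where $b=f(S)/f(S+y)$. For such $b$ and every real $w$
we have $|w/b-1|\le2|w-1|+2u$, and so $\varphi(w/b)\le8\varphi(w)+8u^2$. Take
$w=f(S+j)/f(S+y)$ and average over $j\notin S$. The left side of~\eqref{insens} is at most
$8s^{\gamma-1}+8u^2\le s^{\alpha-1}$.
\end{proof}

\subsection{Completion of the Proofs}

\textbf{Statement 2 of Theorem~\ref{thMain}.} We may assume $\beta>0$. Let $S$ be a uniform
$s$-set and let $j\notin S$ be uniform. If the decisions for $S$ and $S+j$ differ, then
$f(S+j)/f(S)<0$. Hence, by Proposition~\ref{prop} with any $\alpha\in(\beta,1)$,
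$$
|\pi_{s+1}-\pi_s|\le\E\,\varphi\big(f(S+j)/f(S)\big)\to0 .
$$

\textbf{The lower bound in Theorem~\ref{thGap}.} Fix $0<\beta<\alpha<1-2\theta$ and let
$N\le s^{1+\beta/d}$. It suffices to show that $\e(X,P)\ge1/2-o(1)$.

Take uniformly random disjoint sets $B$ and $W$ of sizes $s-2c^2$ and $4c^2$. Let $A$ be a
uniform subset of $W$, and put
$$
F(A)=f(B\cup A),\qquad Q(A)=\sum_{j\in W}\big(F(A+j)-F(A)\big)^2 .
$$
Given its size, $S=B\cup A$ is uniform. Given $S$, the set $W\setminus A$ is a uniform subset of
$[t]\setminus S$ of a known size. Since $4c^2s^{\alpha-1}\to0$, Proposition~\ref{prop} shows that
$$
\sum_{j\in W\setminus A}\varphi\big(F(A+j)/F(A)\big)\to0\quad\text{in probability}.
$$
When this sum is less than $1$, it equals $Q(A)/F(A)^2$. Apply also Lemma~\ref{lemDeg} with
$\gamma=1/2-\theta$. We obtain a constant $r$ and a sequence $\eta\to0$ such that, with
probability $1-o(1)$ over $(B,W)$, the degree of $F$ is at most $r$ and
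$\Pr_A\{Q>\eta F^2\}\le\eta$.

Fix such a pair and scale so that $\E F^2=1$. By~\eqref{poin}, $\E Q\ge2\Var F$. As $Q$ is a sum
of squares of polynomials of degree at most $r$, Minkowski's inequality and~\eqref{bon} give
$\E Q^2\le9^r(\E Q)^2$. Hence
$$
\Pr\{Q\ge\Var F\}\ge9^{-r}/4,\qquad\text{while}\qquad\Pr\{F^2>8\cdot9^r\}\le9^{-r}/8 .
$$
So some $A$ satisfies $\Var F\le Q(A)\le\eta F(A)^2\le8\cdot9^r\eta$. Thus $\Var F\to0$ and
$|\E F|\to1$. By Chebyshev's inequality, $F(A)$ has the sign of $\E F$ with probability $1-o(1)$.

Now let $(B,W)$ be random again, and let $A,A'$ be independent uniform subsets of~$W$. The
decisions for $B\cup A$ and $B\cup A'$ agree with probability $1-o(1)$. The event
$$
|A|\le2c^2,\qquad |A'|\ge2c^2+c
$$
has probability bounded below by a positive absolute constant: its probability is positive for
each $c$ and has a positive limit by the central limit theorem. So the decisions still agree
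with probability $1-o(1)$ conditionally on this event. Under this conditioning,
$|B\cup A|\le s$ and $|B\cup A'|\ge s+c$, and each set is uniform given its size. The rule accepts
$H_1$ with probability at most $\e(X,P)$ for the first set, and at least $1-\e(X,P)$ for the
second. Therefore $1-2\e(X,P)\le o(1)$.\qed

\section{Proof of Theorem~\ref{thExp}}

We replace $\Phi$ by a bounded statistic, so that independent copies can be averaged with
exponentially small error. Fix an integer $h\ge1/\gamma$. Unless indicated, constants depend only
on $d$ and~$h$.

\textbf{One layer.} Each element chooses a block from $[b]$ and, for every index
$(i,a)\in[d]\times[m]$, a colour from $[h+1]$. All choices are uniform and independent. For every
block, every index and every set of colours, we test the elements of the block whose colour at
that index belongs to the set. This gives $2^{h+1}dmb$ tests.

For a given block and index, let $U$ be the set of colours of the defectives in the block. The
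indicator of $U\subseteq I$ is one minus the response of the test for the complement of~$I$. By
M\"obius inversion, every function of $U$ is an affine function of the responses.

If the block contains $\kappa\le h$ defectives, then $|U|\le\kappa$, and equality has positive
probability. Solving a triangular system, we find functions $\psi_l$, $l\in[h]$, on
$\{0,\dots,h+1\}$ such that
$$
\psi_l(u)=0\ \text{ for } u<l,\qquad \E\,\psi_l(|U|)=1\ \text{ whenever } l\le\kappa\le h .
$$
Let $\bar\psi_{l,i}$ be the average of $\psi_l(|U|)$ over the $m$ indices $(i,a)$, $a\in[m]$. The
statistic of the block is
$$
\Psi\eq\sum_{l=1}^h\Big(1-\prod_{i=1}^d(1-\bar\psi_{l,i})\Big).
$$
It has degree at most $d$, and always $|\Psi|\le C_2$ for a constant~$C_2$. For $\kappa\le h$,
$$
\Psi-\kappa=-\sum_{l=1}^{\kappa}\prod_{i=1}^d(1-\bar\psi_{l,i}).
$$
The $d$ factors in each product are independent, with mean zero and variance $O(1/m)$. So
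$\Psi-\kappa$ has mean zero and variance $O(\kappa m^{-d})$.

Let $G$ be the number of blocks in which all $h+1$ colours occur at the index $(1,1)$. It is
affine in the responses and nondecreasing in~$S$. Blocks with $\kappa\le h$ do not contribute to
it. For $M\ge0$ put
$$
Z_M\eq\sum_{\text{blocks}}\Psi+MG .
$$
We claim that for every fixed set $S$ of size $k\le b$,
\begin{equation}\label{mgf}
\ln\E\,e^{\pm(Z_M-k)}\le C(M)\,k\big(m^{-d}+(k/b)^h\big),
\end{equation}
where $C(M)\ge C(0)$ depends only on $d$, $h$ and~$M$.

Given the allocation to blocks, the blocks are independent. A block with $\kappa\le h$
contributes a factor $\exp O(\kappa m^{-d})$, because $\Psi-\kappa$ is bounded and centred. A block
with $\kappa>h$ contributes at most $\Lambda^\kappa$, where $\Lambda=e^{C_2+M+1}$. To bound the
expected product of the latter factors, sum over all ways of assigning disjoint subsets of $S$,
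each of size greater than $h$, to some of the blocks. The result is at most
$$
\Big(1+\sum_{\kappa>h}\binom k\kappa b^{-\kappa}\Lambda^\kappa\Big)^b
\le\exp\big(e^\Lambda\,b\,(k/b)^{h+1}\big).
$$
This proves~\eqref{mgf}.

\textbf{Choice of parameters.} Choose $\delta\in(0,1]$ with $C(0)\delta^h\le1/8$, and put
$k_1=\lfloor\delta b\rfloor$. If $|S|=k_1$ and $b$ is large, a given block contains exactly $h+1$
defectives with probability bounded away from zero. Hence $\E G\ge2\delta'b$ for a constant
$\delta'>0$. Put
$$
M=(C_2+1)/\delta',\qquad m=\lceil C_3s^{1/d}\rceil,\qquad b=\lceil C_3s^{1+1/h}\rceil,
$$
where $C_3$ is so large that the right side of~\eqref{mgf} is at most $1/4$ for all $k\le4s$.
In particular, $C(0)m^{-d}\le1/8$. Let $\Delta_k=|k-s-1/2|\ge1/2$. Then
\begin{align*}
\ln\E\,e^{\pm(Z_M-k)}&\le1/4\le\Delta_k/2 &&\text{for } k\le4s,\\
\ln\E\,e^{-(Z_M-k)}\le\ln\E\,e^{-(Z_0-k)}&\le k/4\le\Delta_k/2 &&\text{for } 4s<k\le k_1 .
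\end{align*}

\textbf{The code.} Take $J$ independent layers, and let $\bar Z$ and $\bar G$ be the averages of
$Z_M$ and $G$ over them. Put $P\eq\bar Z-s-1/2$. The degree is at most $d$, and
$N=O(Js^{1+1/d+1/h})$.

By the exponential Markov inequality, the decision for a fixed set of size $k\le k_1$ is wrong
with probability at most $e^{-J\Delta_k/2}$.

To treat larger sets, call a $k_1$-set \textit{bad} if $\bar G<\delta'b$. The sum $J\bar G$ depends
on $Jk_1$ independent choices, one for each defective in each layer, and each choice affects it by
at most~$1$. By the bounded differences inequality, a fixed $k_1$-set is bad with probability at
most $e^{-2\delta'^2Jb}$. If $S$ contains a $k_1$-set that is not bad, then
$\bar Z\ge-C_2b+M\delta'b=b$, and $H_1$ is accepted. So for every $k>k_1$, the number $1-\pi_k$ is
at most the fraction of bad sets.

Summing over the sizes, we obtain for large $s$
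$$
\E\,\e(X,P)\le\sum_{k\ge0}e^{-J\Delta_k/2}+e^{-2\delta'^2Jb}\le7e^{-J/4}.
$$
Thus $J=\lceil4\ln(7/\e)\rceil$ layers suffice for error probability $\e>0$.

For zero error, take $J=\lceil16s\ln t\rceil$. Since $k\le4s\Delta_k$, we have
$t^k\le e^{J\Delta_k/4}$. The expected number of sets that are bad, or have size at most $k_1$ and
receive a wrong decision, is at most
$$
\sum_{k\ge0}e^{-J\Delta_k/4}+t^b e^{-2\delta'^2Jb}<1
$$
for large~$s$. Hence some code has $\e(X,P)=0$. The bounds on $E_d(s,R)$ and $R_d(s)$ follow,
since $\gamma>0$ is arbitrary.\qed

\end{document}
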